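# A Short Proof of the Qualitative Linear Utility Theorem for Spohnian Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of Giang and Shenoy's theorem that a preference relation on Spohnian lotteries obeying six axioms has exactly one qualitative linear utility function. Existence takes a single induction of the classical kind. The simplification lies in uniqueness, where evaluating two lotteries replaces the original case analysis and counting argument. The proof applies without change to real-valued degrees of disbelief.

## 1 Introduction

Our aim is to prove, as directly as possible, the representation theorem of Giang and Shenoy [3, Theorem 1] for decisions under Spohn's epistemic beliefs [7].

That theorem is a counterpart of the von Neumann-Morgenstern theorem, with minimization and addition in the roles of addition and multiplication. In one respect it says more than its model. The utility function is unique outright, with no normalization at the best and worst prizes. This is the harder half of the theorem. The proof in [3] shows in turn that a competing utility function meets both halves of the utility scale, that it fixes the center of the scale, and that it neither compresses nor stretches the scale. These steps take four arguments by contradiction, two of them by counting.

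We work from the two ends of the scale instead. If the best prize had finite utility, a sufficiently disbelieved risk of the worst prize would leave that utility unchanged, and the monotonicity axiom forbids this. The same holds with the two prizes exchanged. Both utilities are therefore infinite, and linearity determines all other values.

The paper is arranged as follows. Section 2 fixes the notation for Spohn's calculus. Section 3 gives the axioms, the theorem, its complete proof and a small example. Section 4 considers continuous scales. Section 5 compares the proof with earlier ones and credits the ideas it shares with them. Section 6 concludes.

## 2 Spohn's Calculus and the Utility Scale

A *degree of disbelief* is an element of $N=\{0,1,2,\ldots\}\cup\{\infty\}$, with $c+\infty=\infty$ for every $c\in N$. A *disbelief vector* is a tuple $(\delta_1,\ldots,\delta_k)\in N^k$ with $\min_i\delta_i=0$. Degree $0$ marks an alternative that is not disbelieved, and degree $\infty$ marks one that is ruled out. Degrees are added along successive stages and minimized over alternatives.

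The utility scale is the set of disbelief vectors of length two,
$$\mathbf B_0=\{(x,y)\in N^2 : \min(x,y)=0\}.$$
It is linearly ordered by the value of $y-x$:
$$(\infty,0)<\cdots<(2,0)<(1,0)<(0,0)<(0,1)<(0,2)<\cdots<(0,\infty). \tag{1}$$
We put $c+(x,y)=(c+x,c+y)$. A minimum of pairs is always taken coordinate by coordinate, and does not refer to the order (1).

## 3 Spohnian Lotteries and the Representation Theorem

Let $o_1,\ldots,o_r$, with $r\ge2$, be the prizes, listed from best to worst. The set $\mathbf L$ of *lotteries* is generated from the prizes by repeatedly forming $[L_1.\delta_1,\ldots,L_k.\delta_k]$, where the $L_i$ are lotteries and $(\delta_1,\ldots,\delta_k)$ is a disbelief vector.

A *simple* lottery has the form $[o_1.\kappa_1,\ldots,o_r.\kappa_r]$. Prizes of degree $\infty$ may be left out of this notation, and $o_i$ is identified with $[o_i.0]$. The *standard* lotteries are the simple lotteries
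$$s(x,y)=[o_1.x,\;o_r.y],\qquad (x,y)\in\mathbf B_0 .$$

Let $\succeq$ be a preference relation on $\mathbf L$, with strict part $\succ$ and indifference $\sim$. The axioms are those of [3], with misprinted subscripts corrected in Axioms 2 and 6.

**Axiom 1 (Ordering of prizes)** *The prizes are strictly ordered: $o_1\succ o_2\succ\cdots\succ o_r$.*

**Axiom 2 (Reduction of compound lotteries)** *If $L_i=[o_1.\kappa_{i1},\ldots,o_r.\kappa_{ir}]$ for $1\le i\le k$, then*
$$[L_1.\delta_1,\ldots,L_k.\delta_k]\sim[o_1.\kappa_1,\ldots,o_r.\kappa_r],\qquad\text{where }\kappa_j=\min_i\{\delta_i+\kappa_{ij}\}.$$

**Axiom 3 (Substitutability)** *Replacing one $L_i$ in $[L_1.\delta_1,\ldots,L_k.\delta_k]$ by a lottery $L_i'\sim L_i$ gives a lottery indifferent to the original.*

**Axiom 4 (Quasi-continuity)** *Every prize is indifferent to some standard lottery.*

**Axiom 5 (Transitivity)** *The relation $\succeq$ is complete and transitive on $\mathbf L$.*

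**Axiom 6 (Qualitative monotonicity)** *We have $s(x,y)\succ s(x',y')$ exactly when (i) $x=x'=0$ and $y>y'$, or (ii) $x=0<x'$, or (iii) $x<x'$ and $y=y'=0$.*

Clause (i) orders the right half of the chain (1), clause (iii) orders the left half, and clause (ii) compares the two. Together they say that $s(b)\succ s(b')$ iff $b>b'$. As $\succeq$ is complete, Axiom 6 can thus be written
$$s(b)\succeq s(b')\iff b\ge b'\qquad(b,b'\in\mathbf B_0). \tag{2}$$

A *qualitative utility function* is a map $U:\mathbf L\to\mathbf B_0$ such that $L\succeq L'$ iff $U(L)\ge U(L')$.

**Theorem 1 (Giang and Shenoy)** *If $\succeq$ satisfies Axioms 1 to 6, then there is exactly one qualitative utility function $U:\mathbf L\to\mathbf B_0$ satisfying*
$$U([L_1.\delta_1,\ldots,L_k.\delta_k])=\min_{1\le i\le k}\{\delta_i+U(L_i)\} \tag{3}$$
*for all lotteries $L_1,\ldots,L_k$ and all disbelief vectors $(\delta_1,\ldots,\delta_k)$.*

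**Proof:** *Existence.* By (2) and transitivity, a lottery $L$ is indifferent to $s(b)$ for at most one $b$. Put $U(L)=b$ whenever there is such a $b$. By Axiom 4, $U$ is defined on the prizes. If it is defined on $L_1,\ldots,L_k$, then Axiom 3, applied $k$ times, and Axiom 2 give
$$[L_1.\delta_1,\ldots,L_k.\delta_k]\;\sim\;[s(U(L_1)).\delta_1,\ldots,s(U(L_k)).\delta_k]\;\sim\;s\Big(\min_i\{\delta_i+U(L_i)\}\Big).$$
The minimum lies in $\mathbf B_0$ because some $\delta_i$ is $0$. By induction, $U$ is defined on all of $\mathbf L$ and satisfies (3). Since $L\sim s(U(L))$ for every $L$, (2) shows that $U$ is a qualitative utility function.

*Uniqueness.* Let $u$ be any qualitative utility function satisfying (3), and put $p=u(o_1)$ and $q=u(o_r)$. Then
$$u(s(x,y))=\min\{x+p,\;y+q\}. \tag{4}$$
Let $m$ be the larger coordinate of $p$, and $n$ the larger coordinate of $q$. Both coordinates of $m+q$ are at least $m$, and both coordinates of $n+p$ are at least $n$. Hence (4) gives
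$$u(s(0,m))=p=u(s(0,\infty)),\qquad u(s(n,0))=q=u(s(\infty,0)). \tag{5}$$
By (2), the map $b\mapsto u(s(b))$ is strictly increasing, so (5) forces $m=n=\infty$ and $p>q$. Only the two ends of (1) have an infinite coordinate. Therefore $p=(0,\infty)$ and $q=(\infty,0)$, and (4) becomes
$$u(s(x,y))=\min\{(x,\infty),(\infty,y)\}=(x,y).$$
Since $L\sim s(U(L))$, we obtain $u(L)=u(s(U(L)))=U(L)$ for every $L$. ∎

The following example shows that uniqueness depends on the strict preferences demanded by Axiom 6.

**Example:** A Decision Maker Who Ignores Remote Risks.

Let $r=2$. For a finite $c\in N$, put $u_c(o_1)=(0,c+5)$ and $u_c(o_2)=(0,c)$, and extend $u_c$ to $\mathbf L$ by (3). Every value has first coordinate $0$, and changing $c$ shifts all second coordinates equally. So the distinct functions $u_c$ represent one and the same preference relation.

This relation satisfies Axioms 1, 3, 4 and 5 by construction, and Axiom 2 because addition distributes over minimization. On standard lotteries,
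$$u_c(s(x,0))=(0,c),\qquad u_c(s(0,y))=(0,\;c+\min\{5,y\}).$$
Preference thus increases weakly along (1). However, $s(0,5)\sim s(0,\infty)$, which means that a risk disbelieved to degree $5$ is treated as impossible. This is the first equality in (5) with $m=5$, and Axiom 6 excludes it. ∎

## 4 Discrete vs. Continuous Scales

The uniqueness proof in [3] counts the points of $\mathbf B_0$ between two given points, so it needs a discrete scale. The proof above never uses the integrality of degrees. It holds word for word with $N=[0,\infty]$ and with $\mathbf B_0$ again ordered by $y-x$. It also makes no use of Axiom 1, so ties among prizes are harmless.

The substitution $t\mapsto e^{-t}$ carries $[0,\infty]$ with minimization and addition to $[0,1]$ with maximization and multiplication. The same proof therefore gives the existence and uniqueness of the utility function for likelihood lotteries stated in [5, Theorem 2].

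The proof also shows why probabilistic utility behaves differently. There the counterpart of (4) is $\lambda p+(1-\lambda)q$, which is strictly increasing in $\lambda$ for every choice of real numbers $p>q$. Both values remain free, and this is the usual freedom of positive affine transformation. The right side of (4) is strictly increasing on $\mathbf B_0$ for only one choice of $p$ and $q$.

## 5 Related Work

Our existence argument is not new. Substituting standard lotteries and then reducing is the method of Luce and Raiffa [6], which Giang and Shenoy [3] adapted to Spohn's calculus. They use one induction for a reduction lemma and a second for linearity, whereas we read both conclusions from one line. Giang and Sandilya [2, Theorem 2] use an induction of the same form for symbolic probability. Weng [8, Theorem 1] sketches the reduction for plausibilities in a semiring. Neither of these two theorems asserts uniqueness.

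Giang and Shenoy [4] give a short treatment of possibilistic lotteries on a finite scale. Their Lemma 2 computes the utility of a standard lottery from the utilities of the best and worst prizes, as we do at the end of our proof. However, those two utilities are placed at the ends of the scale by the definition of a consistent assessment. Theorem 1 imposes no such condition on a competing function $u$, and (5) is the step that derives it. Their later paper [5] does assert uniqueness, but refers to earlier work for the proof.

The effect behind (5), that a sufficiently disbelieved branch can drop out of a minimum, has been noticed before. It appears in [3], after the proof of the theorem, as a sign of the coarseness of qualitative utility. Closest to our use is Giang [1, Theorem 5 and Section 6]. He calls the effect "stickiness" when it occurs near the best or worst prize, admits it under weaker axioms for likelihood gambles, and notes that it violates qualitative monotonicity. Our example is of this kind. Neither paper uses the effect to prove uniqueness. That use is our contribution, and the only earlier proof of the uniqueness assertion known to us is the one in [3].

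## 6 Summary and Conclusions

We have proved Giang and Shenoy's theorem in full, from the original axioms and without appeal to any outside result. One induction constructs the utility function and shows that it is linear. The two evaluations in (5) then force every linear utility function to send the best and worst prizes to the ends of the scale, and this determines it everywhere. Both halves of the scale and both infinite values are handled at once. Because no counting is involved, the same argument covers integer and real degrees of disbelief.
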